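# The Optimal Order of Error of Deterministic Message Passing over Separators in Organizations with Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

The hypertree organization of multiply sectioned Bayesian networks has been justified by a three-agent loop on which passing marginal distributions fails. We determine how accurate message passing can be, for every connected organization and every agent in it.

We allow messages of any size and any number of rounds. We require that the scheme be deterministic, and that a message not depend on the names of the states of variables outside its separator. Suppose each agent holds a table with entries between $1-\theta$ and $1+\theta$. We define a combinatorial quantity $g$, the size of the smallest *knot* at an agent. For a fixed system, the least worst-case error of that agent is of order exactly $\theta^g$ as $\theta\to0$. The upper bound holds for all finite state spaces. The lower bound assumes that a variable held by $d$ agents has at least $2^{d-1}$ states, and some such assumption is needed.

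The quantity $g$ is infinite exactly when the organization contains a junction tree. Hence, under these assumptions, either every agent can update its belief exactly or none can.

## 1 Introduction

Multiply sectioned Bayesian networks (MSBNs) let agents with overlapping subdomains reason exactly by exchanging beliefs along a hypertree. The study [1] asks whether the hypertree is necessary. Its main result (Theorem 4 there) concerns a system Cmas3 with subdomains $\{a,b\}$, $\{a,c\}$ and $\{b,c,d\}$. It gives infinitely many knowledge states in which the third agent, having observed $d$, sends the same marginals on $b$ and on $c$. Its neighbors therefore cannot always update correctly.

That theorem treats one loop and one kind of message. It does not say whether richer messages would help, how large the error must be, or which agents of a large system are affected.

Xiang and Lesser [2] and Xiang [3] refine the classification of loops and arrive at junction trees. Jensen and Jensen [4] argue, in what they call statements rather than theorems, that exact local methods conceal a triangulation. Beeri et al. [5] characterize the families of sets that have junction trees. These results concern exactness. On the quantitative side, Weiss [6], Ihler et al. [7], and Chertkov and Chernyak [8] analyze the error of loopy belief propagation. They do not bound what other schemes could achieve over the same separators. Exact schemes for loops, such as local conditioning [9], index their messages by variables outside the separators.

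We prove a lower bound for all deterministic schemes whose messages are bound to their separators, and give a scheme of this kind that attains its order. We know of no earlier result that identifies this order for general organizations.

Several tools are borrowed. The lower bound adapts the parity construction and pursuit argument of Cai, Fürer and Immerman [10]. Parity constructions on loops also appear in [4, 11]. The upper bound uses sum-product propagation [12], a variant of tree projections [13], and the truncation of a cluster expansion [14, 15]. The new step is to show that one structure, the smallest knot, governs both bounds.

Sections 2 and 3 fix the model, and Section 4 states the theorem. Sections 5 to 7 prove it.

## 2 Overview of belief updating among agents

There are $n\ge2$ agents. Agent $i$ *holds* a set $N_i$ of variables, its subdomain, and $N=\bigcup_iN_i$. A variable $v$ has a finite number $q_v\ge2$ of states and is held by $d_v$ agents.

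The *junction graph* $J$ links $i$ and $j$ whenever the *separator* $S_{ij}=N_i\cap N_j$ is nonempty. Let $\Delta$ be its maximum degree. An *organization* is a connected spanning subgraph $G$ of $J$, and agents communicate along its links. A *junction tree* is a tree on the agents in which the holders of each variable form a subtree.

A *knowledge state* gives each agent $i$ a positive table $\phi_i$ over $N_i$, known to that agent alone. The table combines the agent's share of the prior with the likelihood of its evidence. The joint belief is
$$P(N)\propto\prod_i\phi_i(N_i),$$
and agent $t$ is to compute $P(N_t)$.

For $0<\theta<1$, a state has *strength at most $\theta$* if all table entries lie in $[1-\theta,1+\theta]$. After rescaling the tables, every state has strength at most $\theta$ for some $\theta<1$.

Such a state can also be read in the manner of [1]. Take the uniform prior on $N$, and let agent $i$ observe a private binary variable whose observed value has likelihood $\phi_i/2$. This is a Bayesian network in which the agents' initial beliefs agree on all separators.

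Throughout, $\mathbb E$ denotes the average over the uniform distribution on configurations of $N$.

## 3 Choice on messages

Without some restriction on messages, every agent could forward every table and the separators would play no role. We restrict only what a message may refer to. To *rename* a variable is to permute its states in all tables that contain it.

**Definition 1** A *scheme* proceeds in rounds $1,2,\dots$. In each round each agent sends each neighbor in $G$ a message. A message is an arbitrary object, determined by the sender's table and the messages it has received in earlier rounds. We require:

> For every link $\{a,b\}$ and every variable $v\notin S_{ab}$, renaming $v$ leaves all messages over that link unchanged.

An agent's output is a distribution on its subdomain. It may be any function of the agent's table and of the whole infinite sequence of messages it receives.

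A scheme may be tailored to the subdomains, the state spaces, $G$ and $\theta$. The requirement reflects the commitment of [1] to communication by shared variables: two agents have a common vocabulary only for the variables they share.

The marginals passed in [1] meet the requirement. So do Hugin and Shafer–Shenoy propagation, and loopy propagation from uniform initial messages with any fixed schedule and damping. A message may even contain the sender's entire table up to renaming of the variables outside the separator. Sampling methods, and conditioning on variables outside the separator, are not covered.

Let $\mathrm{err}_t(\theta)$ be the infimum, over all schemes, of the worst total variation distance between the output of $t$ and $P(N_t)$. The worst case is taken over states of strength at most $\theta$.

## 4 On the size of the error

Given an agent $i$ and a set $U_i\subseteq N_i$, the *territory* $T_i$ is the set of agents reachable from $i$ in $G$ along links whose separators contain $U_i$. It contains $i$, and each of its members holds $U_i$.

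**Definition 2** A *knot* at $t$ consists of a nonempty set $F$ of agents other than $t$, together with *scopes* $U_i\subseteq N_i$ for $i\in F\cup\{t\}$, such that:

- **(K1)** The graph on $F\cup\{t\}$ that joins agents with intersecting scopes is connected. Every variable that lies in a scope lies in at least two.
- **(K2)** $t\notin T_i$ for every $i\in F$.
- **(K3)** $T_i\cap T_j=\emptyset$ for all distinct $i,j\in F$ with $U_i\cap U_j\ne\emptyset$.

Its *size* is $|F|$. Let $g(t)$ be the least size of a knot at $t$, or $\infty$ if there is none.

**Theorem 3** *Let $G$ be any organization, $t$ any agent, and $g=g(t)$.*

1. *If $g<\infty$ and $\theta\le1/(32\Delta)$, then for all state spaces*
$$\mathrm{err}_t(\theta)\le(16\Delta\theta)^g.$$
*The bound is attained by a scheme that passes finitely many real tables over separators.*

2. *If $g<\infty$ and $q_v\ge2^{d_v-1}$ for all $v$, then for all $0<\theta<1$*
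$$\mathrm{err}_t(\theta)\ge\tfrac12\gamma\,\theta^g.$$
*Here $\gamma>0$ does not depend on $\theta$, and $\gamma=1$ if $2^{d_v-1}$ divides $q_v$ for all $v$.*

3. *We have $g=\infty$ if and only if $G$ contains a junction tree. In that case $\mathrm{err}_t(\theta)=0$ for all $\theta$.*

4. *If $G$ contains no junction tree, then for all state spaces some agent $t'$ has $\mathrm{err}_{t'}(\theta)\ge\frac12\gamma'\theta^{n-1}$ for all $0<\theta<1$. Here $\gamma'>0$ does not depend on $\theta$, and $\gamma'=1$ if all $q_v$ are even.*

The meaning of a knot is as follows. A table over $U_i$ can travel intact within its territory and no further. In a knot, no table can reach $t$, and no two interacting tables can meet. Their joint effect on $t$ is then out of reach, and this effect has order $\theta^{|F|}$. Statement 1 says that all effects of lower order can be recovered.

Statement 3 does not depend on $t$. So, under the hypothesis of statement 2, one defect anywhere in the organization makes every agent inexact. When $\gamma=1$, the lower bound approaches $1/2$ as $\theta\to1$.

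**Example 4** Suppose that $G=J$ and each variable has at most two holders. Then $g(t)+1$ is the least number of agents in a connected subgraph that contains $t$ and a cycle.

To see this, consider the graph in (K1). If $i\in F$ had a single neighbor $j$ there, then $U_i\subseteq S_{ij}$ and $j\in T_i$, contrary to (K2) or (K3). So only $t$ can be a leaf, and the graph has a cycle. Conversely, take a cycle with a possibly empty path to $t$. Choose one variable on each of its links, and let each scope consist of the variables chosen on the incident links. Then $T_i=\{i\}$ for all $i\ne t$, and we have a knot.

In general $g$ cannot be read from the cycles of $G$. If an agent holding $\{a,b,c\}$ is added to Cmas3 and linked to the other three, the original loop remains but $g$ becomes infinite.

## 5 On the error that no scheme avoids

**Proposition 5** *Take a knot at $t$, and put $D=F\cup\{t\}$ and $D_v=\{i\in D:v\in U_i\}$. Suppose $q_v\ge2^{|D_v|-1}$ for each variable $v$ in a scope. Then $\mathrm{err}_t(\theta)\ge\frac12\gamma\theta^{|F|}$, where $\gamma>0$ does not depend on $\theta$. If $2^{|D_v|-1}$ divides $q_v$ for each such $v$, then $\gamma=1$.*

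We construct two states that differ in the sign of one interaction. On each link, this difference can be disguised either as a renaming or as a difference that the sender has not seen.

**Proof:**

*The states.* Let $v$ lie in a scope. There are $2^{|D_v|-1}$ vectors in $\{\pm1\}^{D_v}$ whose coordinates have product $1$. Use each as the label of $\lfloor q_v/2^{|D_v|-1}\rfloor$ states of $v$, and label any remaining states by the zero vector. Let $\gamma_v>0$ be the fraction of states with nonzero label, and let $\gamma=\prod_v\gamma_v$.

Write $\sigma_{v,i}$ for coordinate $i$ of the label. For distinct $i,j\in D_v$, there is a permutation $\pi_{v,i,j}$ of the states of $v$ that negates $\sigma_{v,i}$ and $\sigma_{v,j}$ and preserves the other coordinates.

For $i\in D$ put $\chi_i=\prod_{v\in U_i}\sigma_{v,i}$. Each $s\in\{\pm1\}^F$ defines a state of strength at most $\theta$:
$$\phi_i=1+\theta s_i\chi_i\quad(i\in F),\qquad \phi_i=1\quad(i\notin F).$$
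For $i\in F$, let $s^i$ be $s$ with coordinate $i$ negated. Put $s^t=s$. Renaming $v$ by $\pi_{v,i,j}$ turns the state $s$ into $(s^i)^j$.

*The beliefs differ.* Let $D'$ be a nonempty proper subset of $D$. By (K1), some $D_v$ contains an $i\in D'$ and a $j\notin D'$. The permutation $\pi_{v,i,j}$ negates $\prod_{h\in D'}\chi_h$, so this product has average $0$. The product over all of $D$ has average $\gamma$.

Expanding the tables, we find that the expectation of $\chi_t$ under $P$ in state $s$ is
$$\frac{\mathbb E\big[\chi_t\prod_{i\in F}(1+\theta s_i\chi_i)\big]}{\mathbb E\big[\prod_{i\in F}(1+\theta s_i\chi_i)\big]}=\gamma\,\theta^{|F|}\prod_{i\in F}s_i.$$
The function $\chi_t$ depends only on $N_t$ and takes values in $[-1,1]$. So for $i\in F$, the distributions $P(N_t)$ in states $s$ and $s^i$ are at distance at least $\gamma\theta^{|F|}$.

*The messages do not differ.* Fix a scheme. We prove the following claim by induction on $r$.

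> For all $s$, all $i\in F$ and all agents $a\notin T_i$, the table of $a$ and the messages it receives in the first $r$ rounds are the same in states $s$ and $s^i$.

For $r=0$ this holds because $a\ne i$. Assume it for $r$. Let $b$ be a neighbor of $a$, and let $m(s)$ be the message from $b$ to $a$ in round $r+1$ in state $s$.

Let $K$ be the set of members of $D$ reachable from $i$ by steps $h\to h'$ with $U_h\cap U_{h'}\not\subseteq S_{ab}$. For each such step, we may rename a variable $v\in(U_h\cap U_{h'})\setminus S_{ab}$ by $\pi_{v,h,h'}$ without changing the message. Composing these renamings gives
$$m(s^i)=m(s^j)\qquad\text{for all }j\in K.$$
If $t\in K$, take $j=t$ to obtain $m(s^i)=m(s)$.

Otherwise $K\subseteq F$, and we show that $b\notin T_j$ for some $j\in K$.

- If $|K|\ge2$, then two members of $K$ have intersecting scopes. By (K3), $b$ lies outside the territory of one of them.
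- If $K=\{i\}$, then $U_i\subseteq S_{ab}$, since every variable of $U_i$ lies in a second scope. Now $b\in T_i$ would imply $a\in T_i$. Hence $b\notin T_i$.

For this $j$, the induction hypothesis applied to $b$ gives $m(s^j)=m(s)$. So again $m(s^i)=m(s)$, and the claim follows.

By (K2), agent $t$ gives the same output in states $s$ and $s^i$. Its error in one of them is at least $\frac12\gamma\theta^{|F|}$. □

Since $|D_v|\le d_v$, statement 2 of Theorem 3 follows by taking a smallest knot.

## 6 On attaining the bound

Let $O$ be the set of agents other than $t$. Write $\phi_i=1+\theta f_i$, so that $|f_i|\le1$. For $F\subseteq O$ and a configuration $x$ of $N_t$, put
$$\mu_F(x)=\mathbb E\Big[\prod_{i\in F}f_i\;\Big|\;N_t=x\Big],\qquad M_F(x,z)=\sum_{F'\subseteq F}z^{|F'|}\mu_{F'}(x).$$
Then $P(N_t=x)\propto\phi_t(x)M_O(x,\theta)$. We first find which $\mu_F$ agent $t$ can obtain, and then show that these suffice.

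### 6.1 Unfolding the organization into trees

**Definition 6** A *plan* for $F\subseteq O$ is a finite rooted tree. Each node carries an agent and a *bag*, which is a subset of that agent's subdomain. We require:

- adjacent nodes carry the same agent, or agents linked in $G$;
- the nodes whose bags contain a given variable, if any, form a subtree;
- the root carries $t$ and the bag $N_t$;
- each $i\in F$ has a designated node that carries $i$ and the bag $N_i$.

One agent may appear at many nodes.

A plan for $F$ lets $t$ compute $\mu_{F'}$ for every $F'\subseteq F$. Place $f_i$ at the designated node of each $i\in F'$, and work from the leaves up. Each node multiplies the table placed at it, if any, by the tables of its children. It averages out the variables absent from its parent's bag and passes the result to its parent. The product formed at the root is $\mu_{F'}$.

By the subtree property, each table passed is a conditional average of a product of the $f_i$, given the intersection of two bags. When the two nodes carry different agents, this intersection lies in their separator. Renaming a variable outside the separator does not change the average. So the procedure satisfies Definition 1, and so does running finitely many such procedures together.

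Call $F\subseteq O$ *anchored* if $F\cup\{t\}$ induces a connected subgraph of $J$.

**Lemma 7** *Every anchored set $F$ with $|F|<g(t)$ has a plan.*

**Proof:** We use induction on $|F|$. For $F=\emptyset$ the root alone is a plan.

Otherwise let $D=F\cup\{t\}$. For $i\in D$, let $U_i$ consist of the variables that $i$ shares with other members of $D$. These scopes satisfy (K1). Since $|F|<g(t)$, either (K2) or (K3) fails.

- If $t\in T_i$ for some $i\in F$, put $K=\{i\}$ and $m=t$.
- Otherwise take distinct $i,j\in F$ and an agent $m\in T_i\cap T_j$, and put $K=\{i,j\}$.

In both cases $m\in T_k$, and hence $U_k\subseteq N_m$, for every $k\in K$. Define
$$F'=\big((F\setminus K)\cup\{m\}\big)\setminus\{t\}.$$
Then $|F'|<|F|$. A member of $D\setminus K$ that shares a variable with some $k\in K$ also shares that variable with $m$. So $F'$ is anchored, and by induction it has a plan. This plan has a node $w$ that carries $m$ and the bag $N_m$.

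Delete from all bags the variables of $N_k\setminus U_k$, for each $k\in K$. No member of $D$ other than $k$ holds these variables. So the root and the designated nodes of $F\setminus K$ keep their bags, and the bag of $w$ still contains $U_k$ for every $k\in K$.

For each $k\in K$, choose a path in $G$ from $m$ to $k$ whose separators contain $U_k$. Hang from $w$ a chain of new nodes that carry the agents of this path, all with bag $U_k$. End the chain with a designated node that carries $k$ and the bag $N_k$.

The variables of $U_k$ still occupy subtrees, since they lie in the bag of $w$. Each variable of $N_k\setminus U_k$ occupies a single node. We have therefore built a plan for $F$. □

### 6.2 Truncating the expansion

The next lemma is a standard convergence estimate of the type in [14]. We prove it to obtain constants that do not depend on $n$ or on the state spaces. We use the fact that a graph of maximum degree $\Delta$ has at most $(e\Delta)^{k-1}$ connected vertex sets of size $k$ containing a given vertex [16].

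**Lemma 8** *Fix $x$, and let $z$ be complex with $|z|\le\rho=1/(16\Delta)$. For all $F\subseteq O$ and $i\in O\setminus F$, we have $M_F\ne0$ and*
$$\left|\frac{M_{F\cup\{i\}}}{M_F}-1\right|\le\frac1{\Delta+2}.$$

**Proof:** We use induction on $|F|$. Since $M_\emptyset=1$, the induction hypothesis gives $M_F\ne0$.

For a set $C$ of agents, let $\Gamma(C)$ be $C$ together with its neighbors in $J$. Group the subsets of $F\cup\{i\}$ that contain $i$ according to their connected component $C\ni i$ in $J$. Tables on disjoint sets of variables are independent, so
$$M_{F\cup\{i\}}-M_F=\sum_{C}z^{|C|}\,\mu_C\,M_{F\setminus\Gamma(C)}.$$
The sum is over the connected sets $C\subseteq F\cup\{i\}$ that contain $i$.

The set $\Gamma(C)$ has at most $(\Delta+1)|C|$ members. Removing those in $F$ one at a time and using the induction hypothesis, we obtain
$$\left|\frac{M_{F\setminus\Gamma(C)}}{M_F}\right|\le\Big(1+\frac1{\Delta+1}\Big)^{(\Delta+1)|C|}\le e^{|C|}.$$
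As $|\mu_C|\le1$, the quantity to be bounded is at most
$$\sum_{k\ge1}(e\Delta)^{k-1}(e\rho)^k=\frac{e}{(16-e^2)\Delta}<\frac1{3\Delta}\le\frac1{\Delta+2}.\qquad\square$$

We also need an elementary comparison. If $Q'\propto Qe^{u}$ with $|u|\le\eta$, then
$$\|Q-Q'\|_{TV}\le\eta/2.\tag{1}$$
Indeed, put $Q_\lambda\propto Qe^{\lambda u}$ for $0\le\lambda\le1$. For any event $B$, the derivative of $Q_\lambda(B)$ is the covariance of $u$ with the indicator of $B$. Its absolute value is at most $\eta/2$.

**Proof of statement 1:** Let $O_0\subseteq O$ be the set of agents that share no variable with $t$. Then $M_{O_0}$ does not depend on $x$. Put
$$\ell(x,z)=\log\frac{M_O(x,z)}{M_{O_0}(z)}=\sum_{k\ge1}\ell_k(x)z^k.$$
Then $P(N_t=x)\propto\phi_t(x)e^{\ell(x,\theta)}$.

*The tail is small.* Add the at most $\Delta$ members of $O\setminus O_0$ to $O_0$ one at a time. By Lemma 8, $\ell$ is a sum of at most $\Delta$ logarithms. Each is analytic on $|z|\le\rho$ and has modulus at most $\log(1+\frac1{\Delta+1})\le\frac1{\Delta+1}$. Hence $|\ell|\le1$ on this disc, and Cauchy's estimate gives $|\ell_k|\le\rho^{-k}$. For $\theta\le\rho/2$ it follows that
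$$\Big|\sum_{k\ge g}\ell_k(x)\theta^k\Big|\le2(\theta/\rho)^g.\tag{2}$$

*The head is computable.* Define formal power series
$$W_F=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\log M_{F'}.$$
Their coefficients are polynomials in the $\mu_{F'}$ with $F'\subseteq F$. They have two further properties.

- $W_F$ has no term of degree below $|F|$. To see this, give each agent its own variable $z_i$. The sum cancels in pairs when any $z_i$ with $i\in F$ is zero, so every monomial contains all these variables.
- $W_F=0$ if $F$ is disconnected in $J$. In that case $F$ splits into nonempty parts $F_1,F_2$ that share no variable. Then $\log M_{F'}=\log M_{F'\cap F_1}+\log M_{F'\cap F_2}$, and the alternating sum of each term vanishes.

Möbius inversion gives $\log M_F=\sum_{F'\subseteq F}W_{F'}$. Therefore $\ell$ is the sum of $W_F$ over the connected sets $F\subseteq O$ not contained in $O_0$. All these sets are anchored.

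Only sets of size less than $g$ contribute to $\ell_1,\dots,\ell_{g-1}$. By Lemma 7 each of them has a plan, so $t$ can compute these coefficients. Let it output the distribution proportional to
$$\phi_t(x)\exp\Big(\sum_{k<g}\ell_k(x)\theta^k\Big).$$
By (1) and (2), the error is at most $(\theta/\rho)^g=(16\Delta\theta)^g$. □

On a single loop we can also determine the leading constant.

**Corollary 9** *Let $G=J$ be a cycle of $n\ge3$ agents. Suppose that each variable has at most two holders and an even number of states. Then for every agent $t$,*
$$\mathrm{err}_t(\theta)=\tfrac12\theta^{n-1}+O(\theta^n)\qquad(\theta\to0).$$

**Proof:** Example 4 and statement 2 give $\mathrm{err}_t(\theta)\ge\frac12\theta^{n-1}$.

For any $h\in O$, the path that remains after deleting $h$, with the subdomains as bags, is a plan for $O\setminus\{h\}$. So $t$ can compute $M_O-\theta^{n-1}\mu_O$. Since $M_O\ge(1-\theta)^{n-1}$, this approximates $M_O$ with relative error at most $u=(\theta/(1-\theta))^{n-1}$. For $\theta<1/2$, (1) bounds the error of the resulting belief by $-\frac12\log(1-u)=\frac12\theta^{n-1}+O(\theta^n)$. □

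**Example 10** In Cmas3 the optimal error is thus $\frac12\theta^2+O(\theta^3)$.

The two hard states have the form used in [1]. Code $a,b,c$ by $\pm1$. Let the initial beliefs on $\{a,b\}$ and $\{b,c\}$ be uniform, and let
$$P(a,c)=\frac{1+\theta ac}{4},\qquad P(d_0\mid b,c)=\frac{1\pm\theta bc}{2}.$$
After $d_0$ is observed, the event $a=b$ has probability $(1\pm\theta^2)/2$. For $\theta=0.99$ these values are about $0.99$ and $0.01$. Yet under every scheme, the agent holding $\{a,b\}$ receives identical messages in the two states in all rounds.

## 7 On the necessity of hypertree

It remains to prove statements 3 and 4. The *primal graph* joins two variables if some agent holds both. By [5], a junction tree on the agents exists if and only if the primal graph is chordal and each of its cliques lies in a subdomain. Such a tree need not be contained in $G$.

**Lemma 11** *If $G$ contains no junction tree, then some agent has a knot in which each variable of a scope lies in exactly two scopes.*

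**Proof:** We consider three defects, each of which gives such a knot.

*(a) Two agents $i,j$ with $S_{ij}\ne\emptyset$ are joined by no path of $G$ whose separators all contain $S_{ij}$.* Take $F=\{i\}$, $t=j$ and $U_i=U_t=S_{ij}$.

*(b) The primal graph has a chordless cycle of length at least four.* No agent holds two of its edges. Choose one holder for each edge, and use that edge as its scope. Let $t$ be any chosen agent and $F$ the rest. Members of a territory hold the corresponding scope, so (K2) and (K3) follow.

*(c) Some clique lies in no subdomain.* Take a minimal such clique $W$. It has at least three members, say $u,v,w$. Choose agents $i,j,t$ that hold $W\setminus\{u\}$, $W\setminus\{v\}$ and $W\setminus\{w\}$ respectively. Use the scopes
$$U_i=W\setminus\{u\},\qquad U_j=W\setminus\{v\},\qquad U_t=\{u,v\}.$$
Any two of these have union $W$, so no agent holds two of them. This gives (K2) and (K3) for $F=\{i,j\}$. Each variable of $W$ lies in exactly two scopes, and (K1) holds.

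Now suppose that none of the defects occurs. By [5] there is a junction tree on the agents. Choose one with as many links in $G$ as possible, and suppose that its link $\{i,j\}$ is not in $G$.

Removing this link splits the tree into two sides. Every variable held on both sides lies in $S_{ij}$, and $S_{ij}\ne\emptyset$ because $J$ is connected. Since (a) does not occur, some link of $G$ joins the two sides and has a separator containing $S_{ij}$. Exchanging $\{i,j\}$ for that link gives a junction tree with more links in $G$, a contradiction. So $G$ contains a junction tree. □

**Proof of statements 3 and 4:** Statement 4 follows from Lemma 11 and Proposition 5, since every knot has size at most $n-1$.

For statement 3, suppose first that $O$ has a plan at $t$. In this plan every agent has a node whose bag is its whole subdomain. Rerooting at that node gives the agent a plan for all the other agents. So every agent can compute its belief exactly, whatever the state spaces.

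Knots do not depend on the state spaces. Applying Proposition 5 with large state spaces, we conclude that no agent has a knot. By Lemma 11, $G$ contains a junction tree.

If $g(t)=\infty$, then $O$ has a plan by Lemma 7, so $G$ contains a junction tree. Conversely, a junction tree in $G$ is itself a plan for $O$. The argument just given then shows that $\mathrm{err}_t(\theta)=0$ and $g(t)=\infty$. □

Our last example shows that the hypothesis on state spaces in statement 2 cannot simply be dropped. It is related to Weiss's correction for binary single loops [6].

**Example 12** Take binary variables, the subdomains $\{a\},\{a,b\},\{b,c\},\{c,a\}$, and $G=J$. There is no junction tree, so $g$ is finite at the agent $t$ holding $\{a\}$.

Let $Y$ be the $2\times2$ product of the three tables around the loop, from $a$ back to $a$. Agent $t$ needs the diagonal of $Y$ up to a common factor. Passing the all-ones vector around the loop in both directions gives it the row sums and the column sums of $Y$.

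If the two row sums agree and the two column sums agree, then the diagonal entries are equal. Otherwise the sums order the two states of $a$ without reference to their names. The two indicator vectors can then be passed around the loop in that order, which respects Definition 1 and yields $Y$. Hence $\mathrm{err}_t(\theta)=0$.

## 8 Conclusion

Our results rest on three assumptions:

1. The agents' knowledge consists of positive tables over finite subdomains.
2. Message passing is deterministic.
3. A message does not depend on the names of the states of variables outside its separator.

Under these assumptions, exact updating for all agents is possible if and only if the organization contains a junction tree, however large the messages and however many the rounds. If it contains none and the variables have enough states, every agent $t$ has optimal error of order $\theta^{g(t)}$. Ordinary sum-product messages, passed along trees unfolded from the organization, attain this order.

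For a designer, this supports the hypertree of MSBNs when exact beliefs are required. When the subdomains admit no junction tree, it argues for keeping the loops. Adding links can only enlarge territories and so cannot decrease $g$. On a ring of $n$ agents as in Corollary 9, deleting one link lowers $g$ at its endpoints from $n-1$ to $1$.

We have not determined the leading constant beyond single loops, or the exponent when variables with many holders have few states.
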